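# Deep Distributed Convolutional Neural Networks: The Limits of Positive Deeper Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou proved the universality of deep distributed convolutional neural networks (DDCNNs) by a construction in which a negative filter coefficient never acts on a non-affine function. We call such networks positive and determine how well they can approximate. Fix a dimension $d\ge2$ and a filter length $s\ge2$. For every $r>0$ and $1\le p\le\infty$, the worst-case $L^p$ error of positive DDCNNs of depth $J$ on the unit Hölder ball of order $r$ on $[0,1]^d$ is $J^{-2\min\{r/d,2\}}$, up to logarithmic factors. The lower bound comes from a theorem on all ReLU networks with nonnegative weights between hidden units and output coefficients of arbitrary signs. With $n$ units and connections, such networks cannot beat the rate $(n\log^3n)^{-r/d}$, whatever their depth and however large their parameters. For $r\le1$ and $p<\infty$, dropping positivity in a single layer improves the DDCNN rate to $J^{-3r/d}$, which is optimal among all DDCNNs up to a logarithmic factor.

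Keywords: deep distributed convolutional neural networks, filter mask, rates of approximation, lower bounds, activation patterns

Mathematics Subject Classification: 68T07, 41A25, 41A46

## 1 Introduction and Main Results

A shallow neural network on $\mathbb R^d$ with the rectified linear unit $\sigma(u)=\max\{u,0\}$ is a sum

$$\sum_{k=1}^n c_k\sigma(\xi_k\cdot x-t_k).$$

Such sums approximate functions of Hölder smoothness $r<(d+3)/2$ uniformly at the rate $n^{-r/d}$ [14]. Deep networks with $n$ parameters can do better. For $r\le1$ they attain $n^{-2r/d}$, by storing many bits in each parameter and using depth to read them [4, 15].

Zhou [16] introduced a family of deep networks in which the weights of each layer form one convolution and every connection has its own bias. Fix a filter length $s\ge2$ and let $d_j=d+js$. Given **filter masks** $w^{(j)}:\mathbb Z\to\mathbb R$ supported on $\{0,\dots,s\}$ and real biases, a **DDCNN** of depth $J$ is defined by

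$$\phi^{(1)}_i(x)=\sum_{k=1}^d w^{(1)}_{i-k}x_k,\qquad \phi^{(j)}_i(x)=\sum_{k=1}^{d_{j-1}}w^{(j)}_{i-k}\,\sigma\big(\phi^{(j-1)}_k(x)-b^{(j-1)}_{k,i}\big)\quad(2\le j\le J),\tag{1.1}$$

where layer $j$ has $d_j$ components. Its hypothesis space is the span of the functions $\sigma(\phi^{(J)}_k-b^{(J)}_k)$. An ordinary deep convolutional network is the case in which $b^{(j-1)}_{k,i}$ does not depend on $i$.

The main theorem of [16] says that DDCNNs with $2\le s\le d$ are universal. Its proof uses initializing layers, which are affine, and deeper layers, in which only the positive coefficients $w^{(j)}_0$ and $w^{(j)}_s$ act. This suggests the following definition. Throughout, $d\ge2$ and $\Omega=[0,1]^d$.

**Definition 1.** Layer $j\ge2$ of a DDCNN is **subtracting** if, for some $i,k$ with $w^{(j)}_{i-k}<0$, the function $\sigma(\phi^{(j-1)}_k-b^{(j-1)}_{k,i})$ is not affine on $\Omega$. A DDCNN with no subtracting layer is **positive**. We write $\mathcal H_J^{(\ell)}$ for the union of the hypothesis spaces of all DDCNNs of depth $J$ with at most $\ell$ subtracting layers.

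The output coefficients may have either sign. The networks constructed in [16] are positive. So are the convolutional networks constructed in [17], which Yang and Zhou [14] used to obtain the rate $J^{-r/d}$ for $r<(d+3)/2$. We ask how far constructions of this kind can be improved.

Write $r=k+\beta$ with $k\in\mathbb Z_+$ and $0<\beta\le1$. Let $\mathcal B^r$ consist of the restrictions to $\Omega$ of functions on $\mathbb R^d$ whose derivatives of order at most $k$ are bounded by 1, and whose derivatives of order $k$ are $\beta$-Hölder with constant 1. Put

$$E_p(\mathcal H)=\sup_{f\in\mathcal B^r}\inf_{F\in\mathcal H}\|f-F\|_{L^p(\Omega)}.$$

Positive constants $c,C$ may change from line to line. They depend only on $d,s,r$, unless stated otherwise.

**Theorem 1.** *Let $d,s\ge2$, $r>0$ and $\gamma=\min\{r/d,2\}$. For $1\le p\le\infty$ and $J\ge2$,*

$$cJ^{-2\gamma}(\log J)^{-3\gamma}\le E_p\big(\mathcal H^{(0)}_J\big)\le CJ^{-2\gamma}(\log J)^{2\gamma+1}.$$

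Thus the exponent of [14] can be doubled by positive DDCNNs, and it cannot be increased further. We do not determine the exact power of the logarithm.

The lower bound does not depend on the convolutional structure.

**Definition 2.** A **positive network** has units $1,\dots,N$, a set of edges $u\to v$ with $u<v$, and weights $a_{uv}>0$. It computes

$$z_v=\lambda_v+\sum_{u\to v}a_{uv}\sigma(z_u),\qquad F=\lambda_0+\sum_{v=1}^Nc_v\sigma(z_v),\tag{1.2}$$

where the $\lambda_v$ are arbitrary affine functions on $\mathbb R^d$ and the $c_v$ are arbitrary real numbers. Its **size** is the number of units plus the number of edges. The set of outputs $F$ of positive networks of size at most $n$ is denoted by $\mathcal F_n$.

**Theorem 2.** *For $r>0$ and $n\ge2$,*

$$E_1(\mathcal F_n)\ge c\max\big\{(n\log^3n)^{-r/d},\ n^{-2}\big\}.$$

No bound on depth, or on the magnitude or precision of the parameters, is assumed.

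When all $c_v\ge0$, (1.2) is an input convex neural network [1]. For those networks, lower bounds are known on the depth needed for exact representation [2] and on the number of affine pieces needed for strongly convex targets [9]. Hundrieser, Kong and Schmidt-Hieber [8] showed that they have $O(N)$ pieces in one variable and deduced an error of at least $cN^{-2}$ for $x^2$. The term $n^{-2}$ in Theorem 2 is their argument. The first term is the main contribution of this paper. The general pseudo-dimension estimate of [3] contains the depth as a factor, and yields only $(n^2\log n)^{-r/d}$.

Signs at the input and at the output therefore do not restore the fast rates of deep networks. One subtracting layer between them does.

**Theorem 3.** *Let $d,s\ge2$, $0<r\le1$ and $1\le p<\infty$. For $J\ge2$, with $C$ depending also on $p$,*

$$c(J^3\log J)^{-r/d}\le E_p\big(\mathcal H_J^{(J)}\big)\le E_p\big(\mathcal H_J^{(1)}\big)\le CJ^{-3r/d}.$$

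Here $\mathcal H_J^{(J)}$ comprises all DDCNNs of depth $J$. The three theorems are proved in Section 5.

## 2 Novelty of Analysis

Each $z_v$ in (1.2) is convex, but $F$ need not be. Large output coefficients of opposite signs can magnify an arbitrarily small feature of any unit, so we cannot simply round the parameters. Instead we count the joint on/off states of all units at a random sample of points.

The standard count [3, 4] fixes these states in rounds of polynomial sign tests, with one round for each layer. We need only $O(\log^2n)$ rounds, at any depth. There are three steps.

1. If a unit is off at a reference point $y$, its state at another point $x$ is decided by the sign of a weighted average of bounded numbers. Positivity makes this average stable.

2. The convex sets on which the units are off need not have a common point, so one reference point does not serve all units. We reveal the sample in batches of doubling size and use earlier points as references. The cases with no available reference are few, by a sampling argument of the kind used in computational geometry [6].

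3. The weights of the average are products along paths and have an unbounded range. We normalize them by a bottleneck potential that can be found in $O(\log n)$ rounds. The halving used here is modelled on Gusfield's analysis of parametric shortest paths [7].

For the upper bounds, we use the distributed biases to run about $J$ processors for about $J$ steps each. Theorem 3 also needs a form of bit extraction [4, 15] that uses only positive weights.

## 3 Activation Patterns of Positive Networks

### 3.1 Regular points

Consider a positive network with $N\ge1$ units. Its **pattern** at $x$ is $A(x)=\{v:z_v(x)>0\}$. For any set $A$ of units, define affine functions by

$$z_v^A=\lambda_v+\sum_{u\to v,\ u\in A}a_{uv}z_u^A.$$

Induction on $v$ gives

$$z_v^A\le z_v\ \text{ on }\mathbb R^d,\qquad z_v^{A(x)}(x)=z_v(x).\tag{3.1}$$

It also shows that $A(x)=A$ exactly when $z_v^A(x)>0$ for $v\in A$ and $z_v^A(x)\le0$ for $v\notin A$. So the set of points with a given pattern is convex.

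Fix $\rho>0$. Call $x\in\Omega$ **regular** if no $z_v$ vanishes at $x$ and the pattern is constant on the closed $\ell^1$-ball of radius $\rho$ about $x$. Call the network **generic** if the zero set of every $z_v$ has measure zero.

A piecewise affine function has only finitely many level sets of positive measure. Hence any network can be made generic by adding small constants to $\lambda_1,\dots,\lambda_N$ in turn, with an arbitrarily small uniform change of $F$.

**Lemma 1.** *Every line is cut by at most $2N$ points into open intervals of constant pattern. For a generic network, the points of $\Omega$ that are not regular have measure at most $4dN\rho$.*

*Proof.* Each $z_v$ is convex, so $\{z_v\le0\}$ meets a line in an interval. This gives the first statement. By Fubini's theorem, outside a subset of $\Omega$ of measure at most $4dN\rho$, the pattern is constant on all $d$ segments $x+[-\rho,\rho]e_k$. It is then constant on their convex hull. □

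Put $R=1+d/\rho$. If an affine function $\lambda$ does not change sign on the ball about $x\in\Omega$, then $\rho|\partial_k\lambda|\le|\lambda(x)|$ for each $k$. Hence

$$|\lambda(x')|\le R|\lambda(x)|\qquad\text{for all }x'\in\Omega.\tag{3.2}$$

### 3.2 Reading a unit from a reference point

Fix a regular point $y$, and put

$$B=A(y),\qquad \beta_u=|z_u(y)|,\qquad q_u(x)=z_u^B(x)/z_u^B(y).$$

Then $q_u(y)=1$, and $|q_u|\le R$ on $\Omega$ by (3.2). For a directed path $\pi=(u_0,\dots,u_k)$ with $k\ge0$, write $o(\pi)=u_0$. Define its **gain** and **bottleneck** by

$$\alpha(\pi)=\frac{\beta_{u_0}}{\beta_{u_k}}\prod_{i=1}^ka_{u_{i-1}u_i},\qquad \kappa(\pi)=\min\{\alpha(u_0,\dots,u_i):1\le i\le k,\ u_i\notin B\},$$

with $\min\emptyset=\infty$. Under concatenation,

$$\alpha(\pi\pi')=\alpha(\pi)\alpha(\pi'),\qquad\kappa(\pi\pi')=\min\{\kappa(\pi),\alpha(\pi)\kappa(\pi')\}.\tag{3.3}$$

**Lemma 2.** *Let $x$ be regular, $A=A(x)$ and $v\notin B$. Let $\mathcal P$ consist of the path $(v)$ and all paths of positive length that start in $A\triangle B$, end at $v$, and have their interior vertices in $A$. Then*

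$$-\frac{z_v(x)}{\beta_v}=\sum_{\pi\in\mathcal P}\alpha(\pi)q_{o(\pi)}(x),\qquad \frac{|z_v(x)|}{\beta_v}\ge\frac1R\sum_{\pi\in\mathcal P}\alpha(\pi).\tag{3.4}$$

*Proof.* For every unit $u'$,

$$z^A_{u'}-z^B_{u'}=\sum_{u\to u'}a_{uu'}\Big[1_A(u)(z_u^A-z_u^B)+\big(1_A(u)-1_B(u)\big)z_u^B\Big].$$

The last term in the bracket equals $-\beta_uq_u$ if $u\in A\triangle B$, and vanishes otherwise. Expanding the recursion and using $z_v^B=-\beta_vq_v$, we obtain the identity of affine functions

$$z_v^A=-\beta_v\sum_{\pi\in\mathcal P}\alpha(\pi)q_{o(\pi)}.$$

Evaluation at $x$ gives the first claim. Evaluation at $y$ gives the second, since $|z_v^A(y)|\le R|z_v(x)|$ by (3.2). □

For $v\notin B$, define the **potential** $\Psi_v$ on the units from which $v$ can be reached:

$$\Psi_v(v)=1,\qquad \Psi_v(u)=\max\{\kappa(\pi):\pi\text{ is a path from }u\text{ to }v\}\quad(u\ne v).$$

These numbers are positive and finite. For a path $\pi=(u_0,\dots,u_k)$ ending at $v$, telescoping gives

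$$\alpha(\pi)=\Psi_v(u_0)\prod_{i=1}^k\frac{\alpha(u_{i-1},u_i)\Psi_v(u_i)}{\Psi_v(u_{i-1})}.\tag{3.5}$$

**Lemma 3.** *In Lemma 2, suppose also that $v\notin A$. Then for every $\pi\in\mathcal P$, each of the $k+1\le N$ factors in (3.5) is at most $\Lambda:=NR^2$.*

*Proof.* Put

$$\zeta_u=\big(\sigma(z_u(x))-1_B(u)z_u^B(x)\big)/\beta_u.$$

By (3.1), $\zeta_u\ge0$. The definitions give

$$\big(z_{u'}(x)-z^B_{u'}(x)\big)/\beta_{u'}=\sum_{u\to u'}\alpha(u,u')\zeta_u.$$

Since $\sigma(z)\ge z$ and $|q_{u'}(x)|\le R$, every edge $u\to u'$ satisfies

$$\zeta_{u'}\ge\alpha(u,u')\zeta_u-R\,1_{\{u'\notin B\}}.$$

Apply this along any path $\pi$ from $u\ne v$ to $v$. Divide the $i$th inequality by the gain of the first $i$ edges, and sum. As $\zeta_v=0$, we obtain $\zeta_u\le NR/\kappa(\pi)$.

Next, $\zeta_u\ge1/R$ for $u\in A\triangle B$. Indeed, if $u\in A\setminus B$, then $z_u^A(y)\le-\beta_u$, so (3.2) gives $\beta_u\le Rz_u^A(x)=R\beta_u\zeta_u$. If $u\in B\setminus A$, then $z_u^B\le z_u\le0$ on the ball about $x$, so (3.2) gives $\beta_u\le R|z_u^B(x)|=R\beta_u\zeta_u$.

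It follows that $\Psi_v\le\Lambda$ on $A\triangle B$, wherever $\Psi_v$ is defined. This bounds the first factor in (3.5).

Now let $u\to u'$ be an edge of a path in $\mathcal P$. If $u'=v$ or $u'\in B$, then $\Psi_v(u)\ge\alpha(u,u')\Psi_v(u')$, so the factor of this edge is at most 1. Otherwise $u'\in A\setminus B$, and (3.3) gives

$$\Psi_v(u)\ge\alpha(u,u')\min\{1,\Psi_v(u')\}.$$

The factor is then at most $\max\{1,\Psi_v(u')\}\le\Lambda$. □

The **data** of the pair $(x,y)$ are all the numbers

$$q_u(x),\qquad\Psi_v(u),\qquad\alpha(u,u')\Psi_v(u')/\Psi_v(u)$$

that are defined. Set $\eta=1/(8\Lambda)$ and $\tau=\eta(4\Lambda)^{-N}$. Let $\mathcal T$ consist of the integer multiples of $\eta$ in $[-R,R]$ and the numbers $\tau(1+\eta)^j\le2\Lambda$ with $j\in\mathbb Z_+$. This set depends only on $N$ and $R$, and its cardinality is bounded by a polynomial in them.

**Lemma 4.** *Suppose that two positive networks have the same graph, that $x,y$ are regular for both, and that both have the pattern $B$ at $y$. Suppose that for every datum $t$ of $(x,y)$ and every $t_0\in\mathcal T$, the sign of $t-t_0$ is the same for both. If $v\notin B$ and the two patterns at $x$ agree on $\{1,\dots,v-1\}$, then they agree at $v$.*

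*Proof.* Mark the quantities of the second network with primes. By symmetry, it suffices to show that $z_v(x)<0$ implies $z'_v(x)<0$. The set $\mathcal P$ is the same for both networks, and $|q_u(x)-q'_u(x)|\le\eta$.

Let $\pi\in\mathcal P$, and let $t,t'$ be corresponding factors in (3.5). By Lemma 3, $t\le\Lambda$. Hence either $t,t'<\tau$, or $(1+\eta)^{-1}\le t'/t\le1+\eta$. In both cases $t'\le2\Lambda$.

If some factor of $\pi$ is below $\tau$, both gains are at most $\tau(2\Lambda)^N=\eta2^{-N}$. Otherwise $|\alpha'(\pi)-\alpha(\pi)|\le2N\eta\,\alpha(\pi)$. There are at most $2^N$ paths, and $S:=\sum_{\mathcal P}\alpha(\pi)\ge1$ because $(v)\in\mathcal P$. Therefore

$$\sum_{\pi\in\mathcal P}|\alpha'(\pi)-\alpha(\pi)|\le3N\eta S.$$

By (3.4),

$$\left|\frac{z'_v(x)}{\beta'_v}-\frac{z_v(x)}{\beta_v}\right|\le3NR\eta S+\eta S\le\frac S{2R},\qquad\text{while}\qquad\frac{z_v(x)}{\beta_v}\le-\frac SR.$$

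Thus $z'_v(x)<0$. □

### 3.3 Counting in few rounds

We use the following bound of Warren [13], in the form that allows zero signs [12]. Any $Q$ real polynomials of degree at most $\Delta$ in $D$ variables realize at most $(C\Delta Q)^D$ sign vectors in $\{-1,0,1\}^Q$, where $C$ is absolute.

Let $m\ge n\ge2$. For a fixed graph of size at most $n$, the parameters in (1.2) form a vector $\theta$ of dimension at most $Cn$. Suppose that a set of such vectors is partitioned into classes. A **round** chooses for each class at most $m^C$ polynomials in $\theta$ of degree at most $Cn$, and splits the class according to their signs. The polynomials may depend on the class. A round multiplies the number of classes by at most $m^{Cn}$.

Consider a class on which $y$ is regular and $A(y)=B$ is constant. There $\beta_u=\pm z_u^B(y)$ is a fixed polynomial of degree at most $N$, positive on the class. So the gains of two given paths can be compared by one sign test of degree at most $CN$.

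**Lemma 5.** *Such a class can be split in $\lceil\log_2N\rceil$ rounds so that, on each resulting class, every $\Psi_v(u)$ equals the gain of a path that does not depend on $\theta$.*

*Proof.* Among paths from $u$ to $v$, say that $\pi$ dominates $\pi'$ if $\alpha(\pi)\ge\alpha(\pi')$ and $\kappa(\pi)\ge\kappa(\pi')$. We first show that there are at most $N$ maximal pairs $(\alpha,\kappa)$.

At most one maximal pair has $\kappa=\infty$. If $\kappa(\pi)<\infty$, split $\pi=\pi_1\pi_2$ at a vertex other than $u$ where the minimum defining $\kappa(\pi)$ is attained. Then

$$\kappa(\pi)=\kappa(\pi_1)=\alpha(\pi_1),\qquad\kappa(\pi_2)\ge1.$$

Suppose that two paths split at the same vertex. Join the first part of larger gain to the second part of larger gain. By (3.3), the result dominates both paths. So each vertex other than $u$ accounts for at most one maximal pair, which proves the claim.

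We now arrange that, after $k$ rounds, every pair with $0\le v-u<2^k$ has a list of at most $N$ paths. The list is to be constant on each class, and every path from $u$ to $v$ is to be dominated by a member of it. For $k=0$, use the paths of length zero.

Let $2^k\le v-u<2^{k+1}$. Every path from $u$ to $v$ has an edge $u'\to v'$ with $u'<u+2^k\le v'$. Lists for $(u,u')$ and $(v',v)$ are already available. By (3.3), replacing the parts before and after this edge by dominating members of these lists gives a dominating path. Thus we obtain at most $N^4$ candidates, fixed on the class, that dominate all paths from $u$ to $v$.

In one round, for all these pairs $(u,v)$, compare the gains of all initial segments of all candidates. The outcome identifies a segment realizing each finite bottleneck, and it orders both the gains and the bottlenecks. Keep one candidate for each maximal pair. This gives the required list. When $v\notin B$, it also identifies a segment whose gain is $\Psi_v(u)$. □

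From now on take

$$\rho=(2^{d+5}dm^2)^{-1}.\tag{3.6}$$

Given $x_1,\dots,x_m\in\Omega$, divide the indices into batches $I_k=\{i\le m:2^k\le i<2^{k+1}\}$, $k\ge0$. For $i\in I_k$, call $(v,i)$ a **surprise** if

$$v\notin A(x_i),\qquad v\in A(x_j)\ \text{ for all }j<2^k.$$

A network is **admissible** for this sequence if all $x_i$ are regular and there are at most $8n\log_2(2m)$ surprises.

**Lemma 6.** *For any sequence $x_1,\dots,x_m$, the admissible positive networks of size at most $n$ realize at most $\exp(Cn\log^3m)$ vectors $(\operatorname{sgn}F(x_i))_{i=1}^m$.*

*Proof.* First classify these networks by their graph and their set of surprises. This gives at most $\exp(Cn\log^2m)$ classes. On each class $A(x_1)$ is constant, since it is determined by the surprises.

Suppose that $A(x_j)$ is constant on each class for all $j<2^k$. Apply Lemma 5 simultaneously to all these reference points. Each datum of each pair $(x_i,x_j)$ with $i\in I_k$ and $j<2^k$ is then a fixed quotient of polynomials of degree at most $Cn$, with positive denominator. One more round compares all these data with all elements of $\mathcal T$. This takes at most $m^C$ tests, because $N\le m$ and $R\le Cm^2$.

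We claim that $A(x_i)$ is now constant on each class for $i\in I_k$. Otherwise, take two networks in one class and the first unit $v$ at which their patterns at $x_i$ differ. If $v\notin A(x_j)$ for some $j<2^k$, this contradicts Lemma 4 with $y=x_j$. If there is no such $j$, then $(v,i)$ is a surprise for exactly one of the two networks, which is also impossible.

After $O(\log^2m)$ rounds, all $m$ patterns are constant on each class. Each $F(x_i)$ is then a polynomial in $\theta$ of degree at most $N+1$, and one final round fixes the signs. Each round multiplies the number of classes by at most $m^{Cn}$, so the bound follows. □

## 4 Deeper Layers for Parallel Computation

### 4.1 A row of processors

Consider a row of $L$ processors. Each has a number of registers depending only on $d$, and each register holds a continuous function on $\Omega$. Initially every processor holds the $2d$ coordinate functions $\pm x_1,\dots,\pm x_d$, and its other registers hold zero.

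In an **ordinary step**, each register is replaced by a constant plus at most two terms of the form $g$ or $\sigma(g-b)$. Here $b\in\mathbb R$, and $g$ is the content of a register of the same or an adjacent processor. In a **subtracting step**, any number of registers may also be replaced by differences of two registers of their own processor. The instructions may differ between registers and between steps.

**Lemma 7.** *If the row runs for $T$ steps, of which $\ell$ are subtracting, then every affine function of the final register contents belongs to $\mathcal H_J^{(\ell)}$ for all $J\ge C(L+T)$.*

*Proof.* Call $\phi^{(j)}_{i+j-1}$ the content of position $i$ in layer $j$. Since $s\ge2$, positions $1,\dots,j+d$ exist in that layer. The mask coefficients $w_0,w_1,w_2$ connect position $i$ to positions $i+1,i,i-1$ of the previous layer. Take $w^{(1)}=(1,0,\dots,0)$, so that the first $d$ positions hold the coordinate functions. All later masks will be $(1,1,1)$ or $(1,1,-1)$, extended by zeros.

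Every connection has its own bias, and all contents are bounded on $\Omega$. So a connection leaving a position with content $g$ can independently transmit $0$, or $g$ plus a constant, or any $\sigma(g-b)$. Additive constants can be absorbed into later biases, and we disregard them.

With the mask $(1,1,1)$, a position can keep or erase its content, apply a shifted $\sigma$ to it, copy a neighbor, or add a neighbor. In particular, disjoint pairs of adjacent positions can be exchanged in one layer. Give each processor a block of a sufficiently large constant number of positions. Any rearrangement within two adjacent blocks takes a bounded number of layers, and disjoint pairs of blocks can work simultaneously. Treating the odd pairs and then the even pairs, we supply every processor with copies of its neighbors' registers. An ordinary step therefore takes a bounded number of layers.

For a subtracting step, place each function to be subtracted immediately to the left of the function from which it is subtracted. Then use one layer with mask $(1,1,-1)$, in which all other positions keep their contents.

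To initialize the row, wait $O(L)$ layers until all blocks exist. Form the functions $-x_k$ by one layer with mask $(1,1,-1)$, and pass copies down the row. All terms in these layers are affine, so none of them is subtracting.

Finally, choose $b^{(J)}$ so that each output unit equals the content of its position plus a constant. A spare position supplies a nonzero constant function. The depth can be increased by layers that keep all contents. □

### 4.2 Ridge splines with controlled coefficients

For $r<(d+3)/2$, the rate in the next lemma is known without logarithms [14]. We need all $r\le2d$. The proof combines Petrushev's ridge decomposition [11] with stratified sampling in the spirit of Makovoz [10].

**Lemma 8.** *Let $0<r\le2d$, $f\in\mathcal B^r$ and $n\ge2$. There is a function $G=c_0+\sum_{i\ge1}c_i\sigma(\xi_i\cdot x-t_i)$ with at most $Cn\log n$ terms, $\|\xi_i\|_2\le1$ and $\sum_{i\ge1}|c_i|\le Cn^2$, such that*

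$$\|f-G\|_{C(\Omega)}\le Cn^{-r/d}\log n.$$

*Proof.* After a dilation, we may approximate on $\frac12\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. By Jackson's theorem and telescoping, $f$ is uniformly within $Cn^{-r/d}$ of $\sum_MP_M$ on $\mathbb B$. Here $M$ runs over the powers of two in $[1,n^{1/d}]$, and $P_M$ is a polynomial of degree at most $M$ with $\|P_M\|_{L^2(\mathbb B)}\le CM^{-r}$.

Let $U_j$ be the orthonormal polynomials for the weight $(1-t^2)^{(d-1)/2}$ on $[-1,1]$, and let $\|\cdot\|_*$ be the corresponding norm. Let $\mu$ be the uniform probability measure on the sphere $\mathbb S^{d-1}$. By [11, Section 3], there are numbers $0<\nu_j\le C(j+1)^{d-1}$ such that every polynomial $P$ of degree at most $M$ satisfies

$$P(x)=\sum_{j=0}^M\nu_j\int\widehat P_j(\xi)U_j(\xi\cdot x)\,d\mu(\xi),\qquad\widehat P_j(\xi)=\int_{\mathbb B}P(x)U_j(\xi\cdot x)\,dx.$$

Taking the inner product with $P$ gives $\|P\|^2_{L^2(\mathbb B)}=\sum_j\nu_j\int\widehat P_j^{\,2}\,d\mu$.

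By [5], there is a set $\Xi_M\subset\mathbb S^{d-1}$ with $cM^{d-1}\le|\Xi_M|\le CM^{d-1}$ such that averaging over it integrates all polynomials of degree at most $2M$ exactly. For $P=P_M$, put $g_{M,\xi}=|\Xi_M|^{-1}\sum_j\nu_j\widehat P_j(\xi)U_j$. Then

$$P_M(x)=\sum_{\xi\in\Xi_M}g_{M,\xi}(\xi\cdot x),\qquad\sum_{\xi\in\Xi_M}\|g_{M,\xi}\|_*^2=\sum_j\frac{\nu_j^2}{|\Xi_M|}\int\widehat P_j^{\,2}\,d\mu\le CM^{-2r}.$$

Let $V_{M,\xi}=\int_{-1/2}^{1/2}|g''_{M,\xi}|$. Bernstein's inequality $\|g''\|_{L^2[-1/2,1/2]}\le CM^2\|g\|_*$, valid for polynomials of degree at most $M$, yields

$$\sum_{\xi\in\Xi_M}V_{M,\xi}^2\le CM^{4-2r}.\tag{4.1}$$

Fix $g=g_{M,\xi}$ and $V=V_{M,\xi}$, and let $K_M=\lceil nM^{1-d}\rceil$. Divide $[-\frac12,\frac12]$ into at most $2K_M$ intervals $I$ with

$$|I|\le1/K_M,\qquad V_I:=\int_I|g''|\le V/K_M.$$

Let $g^\circ$ interpolate $g$ piecewise linearly at their endpoints. On $I=[a,b]$,

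$$g(t)-g^\circ(t)=\int_IH_I(t,u)g''(u)\,du,\qquad H_I(t,u)=-\frac{(\min\{t,u\}-a)(b-\max\{t,u\})}{b-a}.$$

Extend $H_I(\cdot,u)$ by zero. For each $I$ with $V_I>0$, draw $u_I\in I$ with density $|g''|/V_I$, and set

$$\widetilde g=g^\circ+\sum_IV_I\operatorname{sgn}\big(g''(u_I)\big)H_I(\cdot,u_I).$$

Then $\mathbb E\widetilde g=g$ and $|\widetilde g-g|\le V/K_M^2$. The slope jumps of $g^\circ$ total at most $V$, and those of $H_I(\cdot,u)$ at most 2. So on $[-\frac12,\frac12]$, the function $\widetilde g$ is a constant plus $O(K_M)$ terms $c_i\sigma(t-t_i)$ with

$$\sum_i|c_i|\le\max_{|t|\le1/2}|g'(t)|+3V\le C(V+\|g\|_*).$$

Make these choices independently for all $M,\xi$, and put $G(x)=\sum_{M,\xi}\widetilde g_{M,\xi}(\xi\cdot x)$. Each $M$ contributes $O(n)$ terms. By the Cauchy–Schwarz inequality, the sum of the absolute values of all $c_i$ is at most $C\sum_MM^{(d+3)/2}\le Cn^2$. The same bound holds for the Lipschitz constant of $G-\sum_MP_M$ on $\frac12\mathbb B$. Since $r\le2d$, (4.1) gives

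$$\sum_{M,\xi}V_{M,\xi}^2K_M^{-4}\le Cn^{-4}\sum_MM^{4d-2r}\le Cn^{-2r/d}\log n.$$

Apply Hoeffding's inequality at the $O(n^{4d})$ points of an $n^{-4}$-net of $\frac12\mathbb B$. Together with the Lipschitz bound, it gives a realization with $|G-\sum_MP_M|\le Cn^{-r/d}\log n$ on $\frac12\mathbb B$. □

### 4.3 Reading bits with positive weights

The map

$$\Theta(u,v)=\big(8(\sigma(u)+\sigma(v)-1),\ 8(u+v)\big)$$

takes a bounded number of ordinary steps to compute.

**Lemma 9.** *For any finite sequence of bits $\varepsilon_j$, there is an orbit $(u_{j+1},v_{j+1})=\Theta(u_j,v_j)$ in $[-2,2]^2$ with $u_j\ge3/4$ when $\varepsilon_j=1$ and $u_j\le-1/2$ when $\varepsilon_j=0$.*

*Proof.* Given $(u',v')\in[-2,2]^2$, put

$$a=1+u'/8\in[\tfrac34,\tfrac54],\qquad b=-1+(v'-u')/8\in[-\tfrac32,-\tfrac12].$$

Then $\Theta(a,b)=\Theta(b,a)=(u',v')$. Construct the orbit backward from $(0,0)$, choosing the order of $a$ and $b$ according to the bit. □

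## 5 Proofs of the Main Results

### 5.1 The lower bound for positive networks

*Proof of Theorem 2.* Divide $\Omega$ into $m=M^d\ge n$ equal cubes $Q$. Fix a smooth function supported in $(0,1)^d$ and equal to 1 on $[\frac14,\frac34]^d$, and let $\psi_Q$ be its rescaling to $Q$. With $h=c_0M^{-r}$ and a sufficiently small $c_0$ depending only on $d,r$, all functions

$$f_\epsilon=h\sum_Q\epsilon_Q\psi_Q,\qquad\epsilon\in\{-1,1\}^m,$$

belong to $\mathcal B^r$. Suppose that $E_1(\mathcal F_n)<2^{-d-5}h$. For each $\epsilon$, fix a generic positive network of size at most $n$ whose output satisfies $\|f_\epsilon-F_\epsilon\|_1\le2^{-d-5}h$.

Draw a point $x_Q$ uniformly from the concentric cube of half the side length in each $Q$. List these points in an independent, uniformly random order as $x_1,\dots,x_m$. For fixed $\epsilon$, each of the following events has probability at most $1/8$.

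1. *Some point is not regular.* Each $x_Q$ has density $2^dm$ on its own subcube. So Lemma 1 and (3.6) bound the probability by $2^dm\cdot4dN\rho\le1/8$.

2. *There are more than $8n\log_2(2m)$ surprises.* For $i\in I_k$, the $2^k$ points $x_1,\dots,x_{2^k-1},x_i$ are exchangeable. The probability that $x_i$ is the only one at which $v$ is off is at most $2^{-k}$. So the expected number of surprises is at most $N\log_2(2m)$, and Markov's inequality applies.

3. *The sign of $F_\epsilon(x_Q)$ differs from $\epsilon_Q$ for more than $m/4$ cubes.* A wrong sign forces an error of at least $h$. So the expected number of such cubes is at most $2^dm\|f_\epsilon-F_\epsilon\|_1/h\le m/32$.

By averaging, some sequence $x_1,\dots,x_m$ avoids all three events for at least half of the vectors $\epsilon$. A given sign vector is within Hamming distance $m/4$ of at most $\sum_{j\le m/4}\binom mj\le2^{0.82m}$ vectors $\epsilon$. Lemma 6 therefore gives

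$$2^{0.18m-1}\le\exp(Cn\log^3m).\tag{5.1}$$

This is false if $M$ is the least integer with $M^d\ge C_1n\log^3n$ and $C_1$ is a sufficiently large constant. For this $M$,

$$E_1(\mathcal F_n)\ge2^{-d-5}h\ge c(n\log^3n)^{-r/d}.$$

For the second bound, note that a fixed positive multiple of the square of the first coordinate belongs to $\mathcal B^r$. By Lemma 1, each $F\in\mathcal F_n$ has at most $2n+1$ affine pieces on every line parallel to the first axis. On an interval of length $\delta$, the $L^1$ distance from $t^2$ to the affine functions is $c\delta^3$. Summing over the pieces, using the convexity of $\delta^3$, and integrating over the lines gives $E_1(\mathcal F_n)\ge cn^{-2}$. □

### 5.2 The rate for positive DDCNNs

*Proof of Theorem 1.* Take a positive DDCNN. Regard each function $\sigma(\phi_k^{(j-1)}-b_{k,i}^{(j-1)})$ with $0\le i-k\le s$, and each $\sigma(\phi_k^{(J)}-b_k^{(J)})$, as a unit. There are $O(J^2)$ units, each with at most $s+1$ incoming edges. A term with a negative coefficient is affine on $\Omega$, so it can be absorbed into $\lambda_v$. Hence $\mathcal H_J^{(0)}\subset\mathcal F_n$ on $\Omega$ for some $n\le CJ^2$, and Theorem 2 gives the lower bound.

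For the upper bound we may assume $r\le2d$, since $\mathcal B^r\subset C\mathcal B^{2d}$ for $r>2d$. Take $G$ from Lemma 8, and round each vector $n^4|c_i|\xi_i$ to a nearest integer vector $\omega_i$. The function

$$G^*(x)=c_0+n^{-4}\sum_i\operatorname{sgn}(c_i)\,\sigma\big(\omega_i\cdot x-n^4|c_i|t_i\big)$$

differs from $G$ by at most $Cn^{-3}\log n$ on $\Omega$.

The entries of $\omega_i$ have $O(\log n)$ binary digits. So a processor can compute $\omega_i\cdot x$ from the functions $\pm x_k$ in $O(\log n)$ ordinary steps, by doubling and adding. It then applies the shifted $\sigma$ and adds the result to one of two registers, according to the sign of $c_i$.

Share the $O(n\log n)$ terms evenly among $L=\lceil\sqrt n\log n\rceil$ processors, and then add the two kinds of partial sums along the row. This takes $O(L)$ ordinary steps. By Lemma 7, $G^*\in\mathcal H_J^{(0)}$ for $J\ge C\sqrt n\log n$.

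For large $J$, take $n=\lfloor c(J/\log J)^2\rfloor$. The uniform error is then at most $C(J/\log J)^{-2r/d}\log J$. For bounded $J$, the zero function suffices. □

### 5.3 One subtracting layer

*Proof of Theorem 3.* The lower bound is the standard layerwise count [3, 4]. An arbitrary DDCNN has $O(J^2)$ parameters. At $m\ge J^2$ sample points, one round per layer fixes the states of all its units, and one more fixes the output signs. So there are at most $\exp(CJ^3\log m)$ sign vectors. Repeat the argument of Section 5.1 using only event 3, with this quantity on the right of (5.1). It gives $E_1(\mathcal H_J^{(J)})\ge c(J^3\log J)^{-r/d}$.

For the upper bound, let $f\in\mathcal B^r$, let $K\ge2$ be an integer, and use $L=K^d$ processors. Number the points of $\{0,\dots,K-1\}^d$ from 1 to $L$ so that consecutive points are at distance one. Divide $\Omega$ into cubes of side $K^{-3}$. The first, second and third base-$K$ digits of the coordinates give each cube an address $(i_1,i_2,i_3)\in\{1,\dots,L\}^3$.

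Put $\delta=2^{-L}$, so that $2\delta\le K^{-3}$. Let $\Omega'$ be the set of points of $\Omega$ having a coordinate within $\delta$ of a multiple of $K^{-3}$. Its measure is at most $2dK^3\delta$.

*Step 1: addresses.* The numbers in $[0,1]$ with a prescribed first, second or third digit form a union of at most $K^2\le L$ intervals. Off $\Omega'$, the indicator of the condition $x_k\in[a,b]$, for one such interval, equals the trapezoid

$$\delta^{-1}\big[\sigma(x_k-a)+\sigma(x_k-b)\big]-\delta^{-1}\big[\sigma(x_k-a-\delta)+\sigma(x_k-b+\delta)\big].$$

Processor $i$ treats the $3d$ digit conditions that express $i_1=i$, $i_2=i$ and $i_3=i$. For each condition, it sums the two brackets separately over the intervals and doubles both sums $L$ times. All processors then form their differences in **one subtracting step**. Every later step will be ordinary.

Applying $\sigma(\,\cdot-d+1)$ to sums of $d$ such differences, processor $i$ obtains functions $e_{1,i},e_{2,i},e_{3,i}$ with values in $[0,1]$. Off $\Omega'$, the function $e_{\ell,i}$ is the indicator of $i_\ell=i$. A sweep from right to left gives processor $j$ the function $G_j=\sum_{i\ge j}e_{3,i}$, which off $\Omega'$ is the indicator of $i_3\ge j$.

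*Step 2: tables.* For any numbers $y_{ij}\in[0,1]$,

$$\sum_{i,j=1}^L\sigma(e_{1,i}+e_{2,j}-2+y_{ij})=y_{i_1i_2}\qquad\text{off }\Omega'.$$

To compute this sum, move one copy of the sequence $(e_{2,j})$ to the left and another to the right, so that every $e_{2,j}$ visits every processor. Processor $i$ accumulates its $L$ terms, and the results are added along the row. This takes $O(L)$ steps. By doubling twice and adding a constant, we can also read tables with entries in $[-2,2]$.

*Step 3: values.* We use the increment coding of [15]. Put $h=K^{-3r}$. For fixed $(i_1,i_2)$, let $f_j$ be the value of $f$ at the center of the cube $(i_1,i_2,j)$. Then $|f_j-f_{j-1}|\le h$. Define

$$g_1=f_1,\qquad g_j=g_{j-1}+h(2\varepsilon_j-1)\quad(2\le j\le L),$$

where $\varepsilon_j=1$ if $f_j\ge g_{j-1}$ and $\varepsilon_j=0$ otherwise. By induction, $|g_j-f_j|\le h$.

Encode $\varepsilon_2,\dots,\varepsilon_L$ by Lemma 9. Store $g_1,u_2,v_2$ in three tables indexed by $(i_1,i_2)$, and read them by Step 2. In a sweep from left to right, iterate $\Theta$ and accumulate separately the three sums in

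$$F=g_1+4h\sum_{j=2}^L\sigma(u_j+2G_j-2)-4h\sum_{j=2}^L\sigma\big(u_j+2G_j-\tfrac52\big)-h\sum_{j=2}^LG_j.$$

The whole computation takes $O(L)$ steps. By Lemma 7, $F\in\mathcal H_J^{(1)}$ for $J\ge CL$.

Off $\Omega'$, the combined contribution of index $j$ is $h(2\varepsilon_j-1)$ if $j\le i_3$, and zero otherwise. Thus $F=g_{i_3}$ and $|F-f|\le Ch$ there.

On $\Omega'$, the output of each table is $O(L^2)$, each $G_j$ lies in $[0,L]$, and the two $\sigma$-terms with the same index differ by at most $1/2$. So $|F|\le CL^2$ there. Consequently

$$\|f-F\|_{L^p(\Omega)}\le CL^{-3r/d}+CL^2\big(K^32^{-L}\big)^{1/p}\le C_pL^{-3r/d}.$$

For large $J$, choose the largest $K$ allowed by $J\ge CK^d$; then $L\ge cJ$. For bounded $J$, use the zero function. This proves Theorem 3. □

## References

[1] B. Amos, L. Xu, and J. Z. Kolter, Input convex neural networks, Proc. ICML, PMLR **70** (2017), 146–155.

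[2] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, and A. Yehudayoff, On the depth of monotone ReLU neural networks and ICNNs, arXiv:2505.06169.

[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, J. Mach. Learn. Res. **20** (63) (2019), 1–17.

[4] P. L. Bartlett, V. Maiorov, and R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Comput. **10** (1998), 2159–2173.

[5] A. Bondarenko, D. Radchenko, and M. Viazovska, Optimal asymptotic bounds for spherical designs, Ann. of Math. **178** (2013), 443–452.

[6] K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. **4** (1989), 387–421.

[7] D. Gusfield, Sensitivity Analysis for Combinatorial Optimization, Ph.D. thesis, University of California, Berkeley, 1980.

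[8] S. Hundrieser, I. Kong, and J. Schmidt-Hieber, Hyper input convex neural networks for shape constrained learning and optimal transport, arXiv:2604.26942.

[9] K. Liu, J. Hu, and W. Peng, SOC-ICNN: From polyhedral to conic geometry for learning convex surrogate functions, arXiv:2604.22355.

[10] Y. Makovoz, Uniform approximation by neural networks, J. Approx. Theory **95** (1998), 215–228.

[11] P. P. Petrushev, Approximation by ridge functions and neural networks, SIAM J. Math. Anal. **30** (1998), 155–189.

[12] R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris Sér. I **316** (1993), 573–577.

[13] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. **133** (1968), 167–178.

[14] Y. Yang and D. X. Zhou, Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression, arXiv:2304.01561.

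[15] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, Proc. COLT, PMLR **75** (2018), 639–649.

[16] D. X. Zhou, Deep distributed convolutional neural networks: Universality, Anal. Appl. **16** (2018), 895–919.

[17] D. X. Zhou, Universality of deep convolutional neural networks, Appl. Comput. Harmon. Anal. **48** (2020), 787–794.
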